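# The Resolution of a Population of Preferences from $k$ Pairwise Comparisons per User

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ideal point model, a user prefers whichever of two items is closer to an unknown point in $\mathbb R^d$. With finitely many items and few comparisons per user, the distribution of these points is not identifiable. Tatli, Chen and Vinayak (2024) asked how far apart two indistinguishable distributions can be, and what is gained by asking each user more comparisons. We answer both questions, up to logarithmic factors, for populations with a square-integrable density. With $m$ random items, for example Gaussian ones, and $k$ comparisons per user, the largest Wasserstein distance between indistinguishable populations is $m^{-2\min(k,d)/d}$. No choice of items does better. Thus each of the first $d$ comparisons improves the resolution by the same factor $m^{2/d}$, and further comparisons add nothing. We also find the sharp total variation and Wasserstein exponents at every Sobolev smoothness, and give a finite-sample guarantee for least squares. The proof derives an optimal approximation theorem for polynomials in random halfspace indicators from an inverse inequality, a dimension count and symmetry.

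## 1 INTRODUCTION

Surveys and recommender systems often learn about tastes by asking people to choose between two items. The ideal point model (Coombs, 1950) represents items by known points of $\mathbb R^d$ and each user by an unknown point $u$. The user chooses the closer item, so an answer reveals which side of a bisecting hyperplane contains $u$.

Locating one user takes many answers (Massimino and Davenport, 2021). Tatli et al. (2024) proposed learning the *distribution* of ideal points instead, from one answer per user. They showed that for $d\ge2$ such data do not in general determine the masses of the regions cut out by the bisectors. They left two questions open. How large is the set of distributions consistent with the answers, in total variation and in Wasserstein distance (their Section 7)? How does the information grow between one query per user and enough queries to locate each user (their Appendix B)?

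With $m$ items and $k$ comparisons per user, we can measure about $m^{2k}$ probabilities. A density resolved at scale $h$ has about $h^{-d}$ parameters, so $h\approx m^{-2k/d}$ is the best conceivable resolution. It is not clear that this can be reached. The measurements are masses of large overlapping wedges, all determined by only $md$ coordinates that the learner does not choose. For $k<d$ they are also far fewer than the regions, whose number can be of order $m^{2d}$.

**Goal:** Determine how finely $k$ comparisons per user on a given catalog of $m$ items resolve a population.

**Our contribution:** We show that a random catalog attains the counting bound, up to logarithms, for every $k$ and $d$.

- We determine the largest distance between indistinguishable densities of smoothness $s\ge0$. Up to logarithms it is $h^{s+1}$ in Wasserstein distance and $h^s$ in total variation, where $h=m^{-2\min(k,d)/d}$ (Theorem 5.1).
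- The lower bounds hold for every catalog and every adaptive protocol (Proposition 1).
- We prove a stability inequality (Theorem 5.2). It implies that least squares reaches this resolution with polynomially many users (Theorem 5.3).

For example, Wasserstein accuracy $\varepsilon$ for square-integrable densities needs about $\varepsilon^{-d/2}$ items with one comparison per user. A second comparison reduces this to its square root, and $k\le d$ comparisons reduce it to its $k$-th root.

## 2 PROBLEM SETUP

Let $d\ge2$ and let $B$ be the open unit ball of $\mathbb R^d$. The *catalog* consists of distinct known items $x_1,\dots,x_m\in\mathbb R^d$. Ideal points are drawn independently from an unknown density $p^\star$.

We write $\|\cdot\|$ for the $L^2$ norm, $\hat f$ for the unitary Fourier transform, and
$$\|f\|_{(s)}^2=\int(1+|\xi|^2)^s|\hat f(\xi)|^2\,d\xi .$$
For $s\ge0$, let $\mathcal P_s$ be the set of probability densities that vanish outside $B$ and satisfy $\|p\|_{(s)}\le M$. Here $M$ is fixed and exceeds $\|p_0\|_{(s)}$ for some smooth density $p_0$ supported in $B$. The class $\mathcal P_0$ imposes no smoothness.

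A *questionnaire* $\tau=((i_1,j_1),\dots,(i_k,j_k))$ is a list of $k$ ordered pairs of distinct items. Put
$$E_\tau=\{u:\ |u-x_{i_l}|<|u-x_{j_l}|\text{ for all }l\le k\},\qquad q_\tau(p)=\int_{E_\tau}p .$$
Let $\mathbf q(p)$ be the vector of all $q_\tau(p)$. It has at most $m^{2k}$ entries. For $k=1$ it is the data vector of Tatli et al. (2024) when all pairs are queried.

For a distance $\mathrm{dist}$, either total variation $\mathrm{TV}$ or the Wasserstein distance $W_1$, define
$$D_{\mathrm{dist}}=\sup\{\mathrm{dist}(p,p'):\ p,p'\in\mathcal P_s,\ \mathbf q(p)=\mathbf q(p')\}.$$
Each outcome of $k$ adaptively chosen comparisons is, up to a null set, some $E_\tau$. Densities with the same $\mathbf q$ are therefore indistinguishable under every protocol with $k$ comparisons per user. With unlimited users, the best worst-case error lies between $D_{\mathrm{dist}}/2$ and $D_{\mathrm{dist}}$.

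## 3 RELATED WORKS

The closest work is Tatli et al. (2024). For $d\ge2$ they bound the error of a regularized estimator. Their bound contains a bias term that depends on the distance of the population from uniform.

If every halfspace can be queried, one answer per user identifies the population (Cramér and Wold, 1936). Gautier and Kitamura (2013) give estimation rates in the related random coefficients model. Ge et al. (2026) show that two comparisons identify a distribution of linear utilities when every query direction is available. These results use a continuum of queries. For finitely many alternatives, Ouaguenouni et al. (2026) study which statistics of a distribution of rankings are determined by queries of a given size.

The two ends of our theorem are close to known results. Varchenko and Gelfand (1987) showed that every function on the regions of an arrangement in $\mathbb R^d$ is a polynomial of degree at most $d$ in the halfspace indicators. Hence $d$ comparisons per user determine all region masses. The case $k=1$ is dual to approximation by linear combinations of fixed halfspace indicators. For well-spread or independent random hyperplanes, optimal $L^2$ rates are known, up to logarithms in the random case (Petrushev, 1998; Liu et al., 2025). We know of no earlier sharp rate for any $1<k<d$, even with independent hyperplanes.

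Our induction passes from a function to its jumps across hyperplanes. It is a quantitative form of the restriction argument in Varchenko–Gelfand theory. Counting dimensions by traces of frequency projections goes back to Landau (1967), who used it to prove necessary conditions for sampling. We combine such a count with symmetry to prove sufficiency. Our concentration step follows Rudelson (1999), and the lower bound is a standard width argument (Pinkus, 1985).

## 4 ARBITRARY CATALOGS

We begin with a limit that applies to any finite set of questions. All proofs are in the appendix.

**Proposition 1.** *(Counting bound) For any $D\ge1$ measurable sets, there are $p,p'\in\mathcal P_s$ that give the same mass to each set and satisfy*
$$\mathrm{TV}(p,p')\ge cD^{-s/d},\qquad W_1(p,p')\ge cD^{-(s+1)/d},$$
*where $c>0$ depends only on $d,s,M$.*

There are at most $m^{2k}$ sets $E_\tau$. Each is a union of some of the $O(m^{2d})$ regions of the bisector arrangement. So no catalog has resolution better than $m^{-2\min(k,d)/d}$.

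The proposition also covers other question formats. Asking each user for a favorite among all $m$ items gives resolution at best $m^{-1/d}$. Asking each user to rank $2k$ items gives at best $m^{-2k/d}$.

## 5 RANDOM CATALOGS

Assume that the items are independent draws from a density $\varphi$ with
$$\varphi\ge\varphi_0>0\quad\text{on the ball }RB, \tag{1}$$
where $R=R(d)$ is a constant supplied by the proof. Every positive continuous density satisfies (1), including every nondegenerate Gaussian. Put
$$h_0=m^{-2\min(k,d)/d},\qquad h=\Big(\frac{\log m}{m}\Big)^{2\min(k,d)/d}.$$
In this section $m\ge m_0$, and the constants $c,C,m_0$ depend only on $d,s,M,\varphi_0$.

**Identifiability:** Our main result matches the counting bound.

**Theorem 5.1.** *(Resolution) For every $k\ge1$, with probability at least $1-1/m$ over the catalog,*
$$c\,h_0^{s+1}\le D_{W_1}\le C\,h^{s+1},\qquad c\,h_0^{s}\le D_{\mathrm{TV}}\le C\,h^{s}.$$

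One comparison per user therefore resolves the population more finely than knowing every user's favorite item. Up to logarithms, $k$ comparisons resolve it as finely as full rankings of $2k$ items.

The theorem also gives the best use of a budget of $T$ distinct pairs, for $k\le d$. No choice of pairs beats resolution $T^{-k/d}$, by Proposition 1. The pairs among $\sqrt T$ random items attain this up to logarithms.

**Stability:** The upper bounds follow from one inequality.

**Theorem 5.2.** *(Stability) Let $1\le k\le d$. With probability at least $1-1/m$ over the catalog, every $\mu\in L^2(B)$ with $\int\mu=0$ satisfies*
$$\|\mu\|_{(-1)}\le Ch\|\mu\|+Ch^{1-k/2}\,|\mathbf q(\mu)|, \tag{2}$$
*where $|\cdot|$ is the Euclidean norm.*

By duality, (2) implies that every $f$ with $\|f\|_{(1)}\le1$ is within $Ch$, in $L^2(B)$, of a degree-$k$ polynomial in the comparison indicators. Building this polynomial directly is difficult. Its jumps must nearly cancel on every bisector, and each coefficient affects $k$ bisectors. We argue indirectly, in three steps.

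1. The polynomials form a space of dimension about $N^d$, where $N=m^{2k/d}$. An induction on $k$ shows that most of these dimensions lie at frequencies $O(N)$.
2. Those frequencies carry only $O(N^d)$ dimensions in total, so the polynomials fill a constant fraction of them. Averaging over sub-catalogs gives the same conclusion at each lower frequency, in the norm dual to the one we need.
3. The catalog contains independent sub-catalogs that are randomly translated and dilated, with isotropic laws. By symmetry, each sees a constant fraction of *every* low-frequency perturbation on average. Then $O(\log m)$ of them detect all such perturbations at once.

**Recovery Guarantees:** Give each questionnaire to $n_p$ new users, and let $\hat q_\tau$ be the fraction who fall in $E_\tau$. Consider the convex program
$$\hat p\in\arg\min_{p\in\mathcal P_s}|\mathbf q(p)-\hat{\mathbf q}|^2 .$$

**Theorem 5.3.** *(Recovery) Let $1\le k\le d$ and put $\Delta_n=h^{s+1}+h^{1-k/2}m^k/\sqrt{n_p}$. For every catalog satisfying (2) and every $p^\star\in\mathcal P_s$,*
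$$\mathbb E\,W_1(\hat p,p^\star)\le C\Delta_n,\qquad \mathbb E\,\mathrm{TV}(\hat p,p^\star)\le C\Delta_n^{s/(s+1)}.$$

In particular, $O\big(h^{-(2s+2d+k)}\log^{4k}m\big)$ users in total suffice to reach the upper bounds of Theorem 5.1.

## 6 CONCLUSIONS AND FUTURE WORK

We determined, up to logarithms, how far apart two indistinguishable populations can be when users answer $k$ comparisons from a finite catalog. The resolution exponent grows linearly in $k$ until $k=d$, and random items are essentially as good as designed ones. It remains to find the optimal number of users for given $m$ and $k$, and the resolution for singular populations.

# Supplementary Materials

## A Limitations

The upper and lower bounds differ by a power of $\log m$. The dimension is fixed, and we do not track how the constants depend on it. This includes the radius $R$ in (1), so the theorems do not cover items confined to the users' own ball. Responses are noiseless, and populations have square-integrable densities. We do not claim that the number of users in Theorem 5.3 is optimal.

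## B Proofs

Functions are extended by zero outside their domains. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Discarding the large singular values of an operator $Z$ on a finite-dimensional space shows that
$$\|Zu\|\le\epsilon\|u\|\ \text{ on a subspace of codimension at most }\ \epsilon^{-2}\|Z\|_{HS}^2. \tag{3}$$

### B.1 Proof of Proposition 1

Fix a ball on which $p_0\ge c$, and a nonzero $\phi\in C_c^\infty(B)$ with $\int\phi=0$. Inside that ball place $2D$ disjoint balls with centers $z_i$ and radius $\eta=cD^{-1/d}$. Put $\mu_a=\sum_i a_i\phi((\cdot-z_i)/\eta)$.

The vectors $a\in[-1,1]^{2D}$ for which $\mu_a$ integrates to zero on all $D$ sets form a nonempty polytope. At a vertex, at least $D$ coordinates equal $\pm1$. For such an $a$ we have $\|\mu_a\|_{L^1}\ge c$ and $\|\mu_a\|^2\ge c$.

Also $\|\mu_a\|_{(s)}\le C\eta^{-s}$. For integer $s$ this follows from the disjoint supports, and for other $s$ by interpolation. Hence $p_0\pm\epsilon\eta^s\mu_a\in\mathcal P_s$ for a small constant $\epsilon$. Their total variation distance is at least $c\eta^s$. Testing their difference against the $1$-Lipschitz function $c\eta\mu_a$ gives $W_1\ge c\eta^{s+1}$. ∎

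### B.2 Jumps, Grids and Filters

Sections B.2 and B.3 allow any dimension, because we will induct on it. A zero-dimensional space is a point of unit mass, and its grid has one cell.

Hyperplanes are oriented. We write $H=\{x\cdot\nu_H=t\}$ and $H^+=\{x\cdot\nu_H>t\}$, with $|\nu_H|=1$. Surface measure on $H$ is $\sigma_H$, and $dH=d\nu\,dt$ is the motion-invariant measure on hyperplanes.

Let $g$ be a function on a ball $\Omega$ that is constant on the regions of finitely many distinct hyperplanes. Its *jump* $J_Hg\in L^2(\Omega\cap H)$ is its value on the side $H^+$ minus its value on the other side. In the sense of distributions on $\Omega$,
$$\nabla g=\sum_H (J_Hg)\,\nu_H\,\sigma_H. \tag{4}$$
Put $Jg=(J_Hg)_H$, with $\|Jg\|^2=\sum_H\|J_Hg\|^2$.

A *$\delta$-grid* is a rigid motion of the standard partition into cubes of side $\delta$. A *random* grid has a uniform orientation and a uniform shift. Given a grid, $P^\Omega$ is the orthogonal projection of $L^2(\Omega)$ onto the functions that are constant on each cell intersected with $\Omega$.

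**Lemma 1.** *For every $\delta$-grid there are operators $L_H:L^2(\Omega\cap H)\to L^2(\Omega)$ with $\|L_H\|^2\le C\delta$ such that $(I-P^\Omega)g=\sum_HL_HJ_Hg$ for all $g$ as above.*

*Proof.* Let $U$ be the intersection of a cell with $\Omega$. It is convex. For $x\in U$ define
$$L_Hu(x)=\pm\frac1{|U|}\int u([x,y]\cap H)\,dy .$$
The integral is over the $y\in U$ on the other side of $H$ from $x$, and the sign is $+$ when $x\in H^+$. For almost all $x,y$, the difference $g(x)-g(y)$ is the sum of the signed jumps along $[x,y]$. This gives the identity.

For the norm, apply Cauchy–Schwarz and substitute $x=z+\alpha v$, $y=z-\beta v$, with $z\in H$, $|v|=1$ and $\alpha,\beta>0$. The Jacobian is $(\alpha+\beta)^{d-1}|v\cdot\nu_H|$. Let $\ell_z(v)$ be the distance from $z$ to $\partial U$ in direction $v$. Then
$$\int_U|L_Hu|^2\le\frac C{|U|}\int_{U\cap H}u(z)^2\int\ell_z(v)^{d+1}\,dv\,dz\le C\delta\int_{U\cap H}u^2,$$
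because $\ell_z\le\sqrt d\,\delta$ and $\int\ell_z^d\,dv=d|U|$. Sum over $U$. ∎

Fix a radial probability density $\kappa_0\in C_c^\infty(B)$. Put $\kappa=\Delta^d\kappa_0$ and $\kappa_\delta=\delta^{-d}\kappa(\cdot/\delta)$. Then $\hat\kappa$ is radial, real-analytic and rapidly decreasing. It is $O(|\xi|^{2d})$ at the origin and has no zero in $0<|\xi|\le1$. For $u\in L^2(H)$ define the filter at scale $\delta$ by
$$F_Hu=\delta^{3/2}\,(\partial_{\nu_H}\kappa_\delta)*(u\sigma_H).$$
It is supported within distance $\delta$ of the support of $u$.

**Lemma 2.** *Let $P_H$ project $L^2(H)$ onto the functions constant on the cells of a $\delta_1$-grid of $H$. With constants depending only on $d$:*

*(a) $\|F_H\|\le C$.*

*(b) If $\delta_1\ge\delta$ and $u=P_Hu$, then $\|F_Hu\|\ge c_0\|u\|$.*

*(c) If the grid is random, then $\int\mathbb E\|P_HF_H^*f\|^2\,dH\le C\delta^d\delta_1^{1-d}\|f\|^2$ for all $f\in L^2(\mathbb R^d)$.*

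*Proof.* Take $H=\{x_d=0\}$ and write $\xi=(\xi',\xi_d)$. Then
$$|\widehat{F_Hu}(\xi)|^2=C\delta^3\xi_d^2\,|\hat\kappa(\delta\xi)|^2|\hat u(\xi')|^2. \tag{5}$$
Thus $\|F_Hu\|^2=C\int\omega(\delta\xi')|\hat u(\xi')|^2d\xi'$, where $\omega(\zeta)=\int t^2|\hat\kappa(\zeta,t)|^2dt$. The function $\omega$ is bounded, which proves (a).

The function $\omega$ is also continuous, and it is everywhere positive because $\hat\kappa$ is radial, analytic and nonzero. In (b), $|\hat u|^2$ is a $(2\pi/\delta_1)$-periodic function times $\prod_i\mathrm{sinc}^2(\delta_1\xi_i/2)$, in the coordinates of the grid. The periodization of this product is $1$, and the product is bounded below on the central period cube. So a fixed fraction of $\|u\|^2$ lies in $|\delta\xi'|\le\pi\sqrt d$. This proves (b).

For (c), let $u$ be the normalized indicator of one cell and let $\phi=F_Hu$. The corners of a random grid have intensity $\delta_1^{1-d}$ in $H$. The left side of (c) therefore equals
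$$C\delta_1^{1-d}\int_{O(d)}\int_{\mathbb R^d}\langle f,\phi(O^{-1}(\cdot-z))\rangle^2\,dz\,dO=C\delta_1^{1-d}\int|\hat f(\xi)|^2\,\Phi(|\xi|)\,d\xi,$$
where $\Phi(\rho)$ is the mean of $|\hat\phi|^2$ on the sphere of radius $\rho$. The area element of that sphere is $\rho\,d\xi'/|\xi_d|$. So (5) gives
$$\Phi(\rho)\le C\delta^d(\delta\rho)^{3-d}|\hat\kappa(\delta\rho)|^2\le C\delta^d. \qquad ∎$$

### B.3 An Inverse Inequality

Call a family of $T$ random hyperplanes *$A$-regular* if each member has law at most $A\,dH$, and each two members have joint law at most $A^2dH\,dH'$.

Let $0\le k\le d$, let $\mathcal H_1,\dots,\mathcal H_k$ be independent $A$-regular families, and let $\Omega$ be a ball with radius in $[r_0,1]$. A tuple $\tau=(H_1,\dots,H_k)\in\prod_l\mathcal H_l$ is *active* if $\Omega\cap H_1\cap\dots\cap H_k\ne\emptyset$. Put
$$e_\tau=1_{\Omega\cap H_1^+\cap\dots\cap H_k^+},\qquad V=\mathrm{span}\{e_\tau:\tau\text{ active}\}.$$
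For $k=0$, the space $V$ consists of the constants on $\Omega$.

Condition on one hyperplane $H$. The other $k-1$ families cut out independent $CA$-regular families in $H$. Indeed, the map $H'\mapsto H'\cap H$ sends $dH'$ to a locally finite motion-invariant measure, which is a multiple of the standard one.

Let $V_H\subset L^2(\Omega\cap H)$ be the space defined by these families, with $V_H=0$ if $H$ misses $\Omega$. Then $\dim V_H\le T^{k-1}$. Almost surely the hyperplanes are distinct, and
$$J_H\Big(\sum_\tau a_\tau e_\tau\Big)=\sum_{\tau\ni H}a_\tau\,e_{\tau\setminus H}\in V_H. \tag{6}$$
By induction on $k$, the active $e_\tau$ are almost surely linearly independent. Write $\mathbf a(g)$ for the coefficient vector of $g\in V$.

Put $\lambda=T^{k/d}$ and $\lambda_1=T^{(k-1)/(d-1)}$, with $\lambda=1$ if $k=0$ and $\lambda_1=1$ if $k=1$. For $k\ge1$,
$$\lambda_1\le\lambda,\qquad T\lambda_1^{d-1}=\lambda^d=T^k. \tag{7}$$

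**Proposition 2.** *For every $\epsilon>0$ there are $C,T_0,r_1>0$, depending only on $d,A,r_0,\epsilon$, with the following property. For $T\ge T_0$ there is a subspace $G\subset V$, depending measurably on the hyperplanes, with $\mathbb E\,\mathrm{codim}\,G\le\epsilon T^k$, such that almost surely:*

*(a) $\|Jg\|^2\le C\lambda\|g\|^2$ and $|\mathbf a(g)|^2\le C\lambda^k\|g\|^2$ for all $g\in G$.*

*(b) $\|(I-P^\Omega)|_G\|_{HS}^2\le C\lambda\delta\,T^k$ for every $\delta$-grid.*

*(c) For each $H$, $J_HG$ lies in a subspace $G_H\subset V_H$ with $\|(I-P^{\Omega\cap H})|_{G_H}\|_{HS}^2\le C\lambda_1\delta\,T^{k-1}$ for every $\delta$-grid of $H$. Moreover, $G_H=0$ unless $H$ contains a point of $\Omega$ at distance at least $r_1$ from $\partial\Omega$.*

*Proof.* We induct on $k$, in all dimensions at once. For $k=0$ take $G=V$. Now let $k\ge1$.

*Step 1: restriction.* Call $H$ *retained* if it contains a point of $\Omega$ at distance at least $r_1$ from $\partial\Omega$. A given hyperplane meets $\Omega$ without being retained with probability at most $CAr_1$. Set $G_H=0$ for the hyperplanes that are not retained.

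For retained $H$, the section $\Omega\cap H$ has radius at least $r_1$ (or is a point, if $d=1$). Let $G_H$ be given by the induction hypothesis with $\epsilon/(4k)$ in place of $\epsilon$, and let $C_1$ be the resulting constant. If $r_1$ is small, then $\mathcal G=\bigoplus G_H$ has expected codimension at most $\epsilon T^k/2$ in $\bigoplus V_H$.

*Step 2: most jumps vary slowly.* Let $\eta>0$ be small, and let $\delta_1=\alpha/\lambda_1$ with $\alpha\le1$. Give each retained $H$ an independent random $\delta_1$-grid. Call a cell *interior* if its distance from $H\setminus\Omega$ is at least $\delta_1$. Let $Q_H$ project onto the span of the indicators of the interior cells.

We can choose $\alpha$, and then $T_0$, so that for every such grid
$$\|(I-Q_H)|_{G_H}\|_{HS}^2\le\eta T^{k-1}. \tag{8}$$
For $k=1$, the left side is the fraction of $\Omega\cap H$ outside the interior cells, which is at most $C\alpha/r_1$. For $k\ge2$, at most $C\delta_1^{2-d}$ cells meet $\Omega\cap H$ without being interior. The induction hypothesis (b) then bounds the left side by
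$$(C_1\alpha+C\alpha^{2-d}/\lambda_1)\,T^{k-1},$$
and $\lambda_1\to\infty$ as $T\to\infty$.

*Step 3: slow jumps on different hyperplanes rarely cancel.* Use the filters at scale $\delta=\beta/\lambda$, where $\beta\le r_1\alpha/2$. On the direct sum over retained hyperplanes, put $\mathcal Fu=\sum_HF_Hu_H$ and $\mathcal Q=\bigoplus Q_H$.

By Lemma 2(b), the diagonal blocks of $\mathcal Q\mathcal F^*\mathcal F\mathcal Q$ are at least $c_0^2$ on the range of $\mathcal Q$. Let $\Gamma$ be the off-diagonal part, with blocks $Q_{H'}F_{H'}^*F_HQ_H$.

To estimate a block, bound the joint law of $(H,H')$ by $A^2dH\,dH'$. For each normalized interior cell indicator $u$ on $H$, apply Lemma 2(c) in the variable $H'$ to $f=F_Hu$. There are at most $C\delta_1^{1-d}$ such cells, and the hyperplanes meeting $\Omega$ have bounded measure. Using (7),
$$\mathbb E\|\Gamma\|_{HS}^2\le CT^2\delta^d\delta_1^{2-2d}=C\alpha^{2-2d}\beta^d\,T^k. \tag{9}$$
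By (3), $\|\mathcal Fv\|\ge\frac{c_0}2\|v\|$ on a subspace of codimension at most $C\|\Gamma\|_{HS}^2$ in the range of $\mathcal Q$.

By (8) and Lemma 2(a), the restrictions of $I-\mathcal Q$ and $\mathcal F(I-\mathcal Q)$ to $\mathcal G$ have squared Hilbert–Schmidt norm at most $C\eta T^k$. Apply (3) to both. We obtain a subspace $\mathcal G_0\subset\mathcal G$, of codimension at most $C\eta T^k+C\|\Gamma\|^2_{HS}$, on which
$$\|\mathcal Qu\|\ge\tfrac12\|u\|,\qquad\|\mathcal F\mathcal Qu\|\ge\tfrac{c_0}4\|u\|,\qquad\|\mathcal F(I-\mathcal Q)u\|\le\tfrac{c_0}8\|u\|.$$
The constants in this step depend only on $d$ and $A$. Choose $\eta$, then $\alpha$ as in Step 2, then $\beta$, so that the expected codimension of $\mathcal G_0$ in $\mathcal G$ is at most $\epsilon T^k/2$.

*Step 4: the jump bound.* The distance to $\partial\Omega$ is concave on $\Omega$, and it is at least $r_1$ at the center of a retained section. So it is at least $r_1\delta_1\ge2\delta$ on interior cells. Hence $\mathcal F\mathcal Qu$ is supported in
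$$\Omega'=\{x\in\Omega:\mathrm{dist}(x,\partial\Omega)\ge\delta\}.$$
It follows that $\|\mathcal Fu\|_{L^2(\Omega')}\ge\frac{c_0}8\|u\|$ for $u\in\mathcal G_0$.

By (4), $\mathcal FJg=\delta^{3/2}(\Delta\kappa_\delta)*g$ on $\Omega'$ whenever $Jg\in\mathcal G$. The right side has norm at most $C\delta^{-1/2}\|g\|$. Therefore
$$\|Jg\|^2\le C_2\lambda\|g\|^2\quad\text{on }\{g\in V:Jg\in\mathcal G_0\}.$$
This subspace has expected codimension at most $\epsilon T^k$ in $V$.

To remove the dependence on the auxiliary grids, consider the form $\|Jg\|^2$ on $\{g\in V:Jg\in\mathcal G\}$. Define $G$ as the span of its eigenvectors with eigenvalue at most $C_2\lambda$. By the min–max principle, $G$ has at least the dimension of the subspace above. This proves the codimension bound, part (c), and the first half of (a).

*Step 5: consequences.* By (6) and the induction hypothesis, every $g\in G$ satisfies
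$$k|\mathbf a(g)|^2=\sum_H|\mathbf a(J_Hg)|^2\le C_1\lambda_1^{k-1}\|Jg\|^2\le C\lambda^k\|g\|^2 .$$
By Lemma 1,
$$\|(I-P^\Omega)|_G\|_{HS}^2\le\|J|_G\|^2\sum_H\|L_H|_{V_H}\|_{HS}^2\le C\lambda\delta\,T^k$$
for every $\delta$-grid. ∎

### B.4 Filling Every Frequency Band

From now on $d\ge2$ and $1\le k\le d$. A *model catalog of size $t$* consists of $2k$ groups $X_1,Y_1,\dots,X_k,Y_k$ of $t$ points each, all independent and uniform in $B$. Let $\mathcal H_l$ consist of the $t^2$ bisectors between $X_l$ and $Y_l$, oriented toward the point of $Y_l$. Let $V$ be the corresponding space with $\Omega=B$.

Given $x$, write $y=x+2\rho\nu$. The bisector has normal $\nu$ and offset $x\cdot\nu+\rho$, and $dy=2^d\rho^{d-1}d\rho\,d\nu$ with $\rho\le1$. So for a constant $A=A(d)$:

$$\text{given either of its two items, a bisector has conditional law at most }A\,dH. \tag{10}$$

Two different pairs share at most one item. Conditioning on it shows that each family is $A$-regular. Each tuple is active with a probability $\pi_0>0$ that does not depend on $t$.

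Put $N=t^{2k/d}$ and $w(\xi)=\min(1+|\xi|^2,N^2)$, and define the dual norms
$$\|f\|_w^2=\int w|\hat f|^2,\qquad\|\mu\|_*^2=\int|\hat\mu|^2/w.$$
For $0<\gamma<1/4$, fix a smooth, radial, radially nonincreasing cutoff $\chi$ that equals $1$ on $(1-\gamma)B$ and $0$ outside $(1-\gamma/2)B$. Give $V$ the Hilbert norm
$$\|g\|_V^2=\|\chi g\|_w^2+N^{2-k}|\mathbf a(g)|^2 .$$
For an orthonormal basis $(g_i)$ in this norm, define
$$\mathcal E(\mu)=\sum_i\langle\mu,\chi g_i\rangle^2=\sup_{\|g\|_V\le1}\langle\mu,\chi g\rangle^2,\qquad\psi(\xi)=\mathbb E\sum_i|\widehat{\chi g_i}(\xi)|^2 .$$
Then $\mathcal E(\mu)\le\|\mu\|_*^2$. The function $\psi$ is radial because the model is rotation invariant.

**Proposition 3.** *There are $c,\gamma_0>0$ and $\Lambda\ge2$, depending only on $d$, with the following property. For each $\gamma\le\gamma_0$ there is $\lambda_0$, independent of $t$, such that*
$$\int_{\lambda/\Lambda\le|\xi|\le\Lambda\lambda}\psi(\xi)\,d\xi\ge c\lambda^{d-2}\qquad\text{for }\lambda_0\le\lambda\le N .$$

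*Proof.* No constant in this proof depends on $\gamma$, except $\lambda_0$. After enlarging $\Lambda$ and $\lambda_0$ by a factor of $4$, it suffices to treat $\lambda=t_1^{2k/d}$ for integers $t_1\le t$. Put $T=t_1^2$ and $b=\lfloor t/t_1\rfloor$. Since $k\le d$,
$$b^{-2}\le4(\lambda/N)^{d/k}\le4\lambda/N. \tag{11}$$

Take $b$ disjoint blocks of size $t_1$ in each group. For $i,j\le b$, the $i$-th blocks of the $X$-groups and the $j$-th blocks of the $Y$-groups form a model catalog of size $t_1$. Apply Proposition 2 to it with $\epsilon=\pi_0/2$. This gives $G_{ij}\subset V$ with
$$\dim G_{ij}\le\lambda^d,\qquad\mathbb E\dim G_{ij}\ge\pi_0\lambda^d/2 .$$
Let $\Pi_{ij}$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto $G_{ij}$, and put $K=b^{-2}\sum_{i,j}\Pi_{ij}$. Let $S$ be the Fourier projection onto $\lambda/\Lambda\le|\xi|\le\Lambda\lambda$. We will prove
$$\mathbb E\,\mathrm{tr}(S\chi K)\ge c\lambda^d,\qquad\mathbb E\|K\|^2_{HS(L^2\to V)}\le C\lambda^{d+2}. \tag{12}$$
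The integral in the proposition equals $\mathbb E\|S\chi\|^2_{HS(V\to L^2)}$. So the proposition follows from (12) by Cauchy–Schwarz.

*Step 1: the trace.* Write $\Pi=\Pi_{ij}$. Take an $(\alpha/\lambda)$-grid, and let $Q$ project onto the span of the indicators of the cells inside $(1-\gamma)B$. Since $\chi Q=Q$,
$$\|(I-S\chi)\Pi\|_{HS}\le2\|(I-Q)\Pi\|_{HS}+\|(I-S)Q\|_{HS}.$$
Proposition 2(b) and a count of the remaining cells give
$$\|(I-Q)\Pi\|_{HS}^2\le C\big(\alpha+(\gamma+\alpha/\lambda)\alpha^{-d}\big)\lambda^d .$$
Scaling each cell to the unit cube gives
$$\|(I-S)Q\|_{HS}^2\le C\alpha^{-d}\lambda^d\int_{|\zeta|\notin[\alpha/\Lambda,\,\alpha\Lambda]}|\widehat{1_{[0,1]^d}}(\zeta)|^2\,d\zeta .$$
Choose $\alpha$ small, and then $\gamma_0$, $1/\Lambda$ and $1/\lambda_0$ small, so that $\|(I-S\chi)\Pi\|_{HS}\le\pi_0\lambda^{d/2}/4$. Then
$$\mathrm{tr}(S\chi\Pi)\ge\dim G_{ij}-\pi_0\lambda^d/4 .$$
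Taking expectations proves the first half of (12).

*Step 2: averaging reduces the jumps.* For a filter scale $\delta\le1/\lambda$, put
$$Z_{ij}=\sum_HF_H\,\chi J_H\Pi_{ij},\qquad Z_\delta=b^{-2}\sum_{i,j}Z_{ij}.$$
The first sum runs over the $kT$ hyperplanes of sub-catalog $(i,j)$. With $\theta=1/(2d-1)$, we claim that
$$\mathbb E\|Z_\delta\|_{HS}^2\le C\lambda^{d+1}\big(\lambda/N+(\lambda\delta)^{1+\theta}\big). \tag{13}$$

Fix $(i,j)$. Give each $H$ an independent random grid of side $1/\lambda_1$. Its $l$-th dyadic refinement is a random grid of side $2^{-l}/\lambda_1$. Let $P_{H,l}$ be the corresponding projection of $L^2(H)$. Then
$$\|(I-P_{H,l})\chi|_{G_H}\|_{HS}^2\le C2^{-l}T^{k-1}. \tag{14}$$
We check this in two cases.

- If $k=1$, a nonzero $G_H$ consists of the constants on a section of radius at least $r_1$. The $L^1$ Poincaré inequality on cubes gives $\|(I-P_{H,l})\chi\|_{L^2(H)}^2\le C2^{-l}\|\nabla(\chi|_H)\|_{L^1(H)}$. The last norm is at most $C$, because $\chi|_H$ is radially monotone, takes values in $[0,1]$ and is supported in a unit ball.
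- If $k\ge2$, choose $\lambda_0$ so that $\lambda_1\ge\|\nabla\chi\|_\infty$ and every cell meeting $\operatorname{supp}\chi$ lies in $B$. Then $\chi$ varies by at most $C2^{-l}$ on a cell. So $\|(I-P_{H,l})\chi u\|\le\|(I-P^{B\cap H})u\|+C2^{-l}\|u\|$, and Proposition 2(c) applies.

Put $D_{H,l}=P_{H,l}-P_{H,l-1}$, with $P_{H,-1}=0$. Define
$$\mathcal J^l=(D_{H,l}\,\chi J_H\Pi_{ij})_H,\qquad Z^l=\sum_HF_HD_{H,l}\,\chi J_H\Pi_{ij}.$$
By (14), Lemma 2(a) and $\|J\Pi_{ij}\|^2\le C\lambda$,
$$\|\mathcal J^l\|_{HS}^2+\|Z^l\|_{HS}^2\le C2^{-l}\lambda^{d+1}. \tag{15}$$
In particular $Z_{ij}=\sum_{l\ge0}Z^l$ satisfies $\|Z_{ij}\|_{HS}^2\le C\lambda^{d+1}$.

Let $\mathbb E_X$ denote expectation given all the $X$-groups. For $f,\phi\in L^2(\mathbb R^d)$, Cauchy–Schwarz gives
$$\langle(\mathbb E_XZ^l)f,\phi\rangle^2\le\mathbb E_X\|\mathcal J^lf\|^2\cdot\mathbb E_X\sum_H\|P_{H,l}F_H^*\phi\|^2 .$$
By (10), Lemma 2(c) and (7), the last factor is at most $C2^{l(d-1)}(\lambda\delta)^d\|\phi\|^2$. Take the supremum over unit $\phi$ and sum over an orthonormal basis of functions $f$. Together with (15), this gives
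$$\|\mathbb E_XZ^l\|_{HS}^2\le C2^{-l}\lambda^{d+1}\min\{1,\,2^{l(d-1)}(\lambda\delta)^d\}\le C2^{-\theta l}\lambda^{d+1}(\lambda\delta)^{1+\theta}.$$
The last step uses $\min(1,x)\le x^{2\theta}$. Summing the norms over $l$,
$$\|\mathbb E_XZ_{ij}\|_{HS}^2\le C\lambda^{d+1}(\lambda\delta)^{1+\theta}. \tag{16}$$
The same bound holds given all the $Y$-groups.

Now expand $\mathbb E\|Z_\delta\|_{HS}^2$. The diagonal terms contribute at most $Cb^{-2}\lambda^{d+1}$. If $j\ne j'$, then $Z_{ij}$ and $Z_{i'j'}$ are independent given the $X$-groups, so (16) bounds their expected inner product. If $i\ne i'$, condition on the $Y$-groups instead. With (11), this proves (13).

*Step 3: the norm of $K$.* Let $\delta$ range over $\lambda^{-1},\lambda^{-1}/2,\lambda^{-1}/4,\dots$. Since $\hat\kappa$ has no zero in $1/2\le|\xi|\le1$,
$$\|f\|_w^2\le C\lambda^2\|f\|^2+C\sum_\delta\min(\delta^{-2},N^2)\,\|\delta^2(\Delta\kappa_\delta)*f\|^2 .$$
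For $g\in V$, equation (4) gives
$$\delta^2(\Delta\kappa_\delta)*(\chi g)=\delta^2\,\mathrm{div}\big(\kappa_\delta*(g\nabla\chi)\big)+\delta^{1/2}\sum_HF_H(\chi J_Hg).$$
Because $\sum_\delta|\delta\xi|^2|\hat\kappa(\delta\xi)|^2\le C$, the first term contributes at most $C\|g\nabla\chi\|^2$ in total. This is at most $C\lambda^2\|g\|^2$ once $\lambda_0\ge\|\nabla\chi\|_\infty$.

Take $g=Kf$ and sum over an orthonormal basis of functions $f$. Using $\|K\|_{HS(L^2\to L^2)}^2\le\lambda^d$ and (13),
$$\mathbb E\sum_f\|\chi Kf\|_w^2\le C\lambda^{d+2}+C\lambda^{d+1}\sum_\delta\min(\delta^{-1},N^2\delta)\Big(\frac\lambda N+(\lambda\delta)^{1+\theta}\Big)\le C\lambda^{d+2}.$$
Here we used $\sum_\delta\min(\delta^{-1},N^2\delta)\le CN$ and $\sum_\delta\delta^{-1}(\lambda\delta)^{1+\theta}\le C\lambda$.

Finally, different sub-catalogs use disjoint sets of tuples. By Proposition 2(a) and (11),
$$N^{2-k}\sum_f|\mathbf a(Kf)|^2\le CN^{2-k}b^{-2}\lambda^{k+d}\le C\lambda^{d+2}(\lambda/N)^{k-1}\le C\lambda^{d+2}.$$
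This proves the second half of (12). ∎

### B.5 Proof of Theorem 5.2

Let $\mathcal M$ be the space of real $\mu\in L^2(\eta B)$ with $\int\mu=0$. The constants $\eta\le\gamma\le\gamma_0$ are chosen below. We prove the inequality on $\mathcal M$ and then rescale.

*Step 1: one copy, in expectation.* For $1\le\rho\le\Lambda^2$ and $z\in\mathbb R^d$, put
$$\mu_{\rho,z}(x)=\rho^{d/2}\mu(\rho(x-z)).$$
Since $w$ is radially nondecreasing, $\mathcal E(\mu_{\rho,z})\le\|\mu_{\rho,z}\|_*^2\le\|\mu\|_*^2$. By Plancherel's theorem,
$$\int_{\mathbb R^d}\mathbb E\,\mathcal E(\mu_{\rho,z})\,dz=(2\pi)^d\int|\hat\mu(\xi)|^2\,\psi(\rho\xi)\,d\xi .$$
Let $\lambda_0\le|\xi|\le N/\Lambda$. Since $\psi$ is radial, Proposition 3 with $\lambda=\Lambda|\xi|$ gives
$$\int_1^{\Lambda^2}\psi(\rho\xi)\,d\rho\ge c|\xi|^{-d}\int_{|\xi|\le|\zeta|\le\Lambda^2|\xi|}\psi(\zeta)\,d\zeta\ge\frac{c}{|\xi|^2}\ge\frac c{w(\xi)} .$$

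We have $\mathcal E(\mu_{\rho,z})=0$ for $|z|\ge1+\gamma$, and the shell $1-2\gamma\le|z|\le1+\gamma$ has volume at most $C\gamma$. Now draw $\rho$ uniformly from $[1,\Lambda^2]$ and $z$ uniformly from $(1-2\gamma)B$, independently of each other and of the model catalog. Then
$$\mathbb E\,\mathcal E(\mu_{\rho,z})\ge4c_1\int_{\lambda_0\le|\xi|\le N/\Lambda}\frac{|\hat\mu|^2}{w}\;-\;C\gamma\|\mu\|_*^2,$$
with $c_1$ and $C$ independent of $\gamma$. Fix $\gamma$ so that $C\gamma\le c_1$. This fixes $\lambda_0$.

It remains to account for the other frequencies. Those above $N/\Lambda$ contribute at most $\Lambda^2N^{-2}\|\mu\|^2$ to $\|\mu\|_*^2$. For the low frequencies, fix $\phi\in C_c^\infty(2B)$ equal to $1$ on $B$. Since $\int\mu=0$,
$$\hat\mu(\xi)=(2\pi)^{-d/2}\int\mu(x)\,\phi(x/\eta)\,(e^{-i\xi\cdot x}-1)\,dx .$$
For $|\xi|\le\lambda_0$, the test function has $\|\cdot\|_{(1)}$-norm at most $C\lambda_0\eta^{d/2}$. Also $\|\mu\|_{(-1)}\le\|\mu\|_*$. So the frequencies below $\lambda_0$ contribute at most $C\lambda_0^{d+2}\eta^d\|\mu\|_*^2$. Fix $\eta$ so that this is at most $\|\mu\|_*^2/4$. We obtain
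$$\mathbb E\,\mathcal E(\mu_{\rho,z})\ge2c_1\|\mu\|_*^2-CN^{-2}\|\mu\|^2\qquad(\mu\in\mathcal M). \tag{17}$$
All constants so far depend only on $d$.

*Step 2: all $\mu$ at once.* Take $r$ independent copies $(\mathcal E_i,\rho_i,z_i)$, with $rt\le m$. On the completion of $(\mathcal M,\|\cdot\|_*)$, the forms $\mu\mapsto\mathcal E_i(\mu_{\rho_i,z_i})$ define independent, identically distributed operators $K_i$. They satisfy $0\preceq K_i\preceq I$ and have rank at most $t^{2k}$.

For fixed symmetric $n\times n$ matrices $A_i$ and independent uniform signs $\epsilon_i$, Theorem 4.1.1 of Tropp (2015) states that
$$\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|\le\Big(2\Big\|\sum_iA_i^2\Big\|\log 2n\Big)^{1/2}.$$
Given the $K_i$, their ranges span a space of dimension at most $m^{2k}$. Put $\Xi=\|r^{-1}\sum_iK_i-\mathbb EK_1\|$. Symmetrization gives
$$\mathbb E\,\Xi\le\frac2r\,\mathbb E\Big\|\sum_i\epsilon_iK_i\Big\|\le2\sqrt{2\log(2m^{2k})/r}.$$
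Changing one $K_i$ changes $\Xi$ by at most $1/r$. The bounded differences inequality (McDiarmid, 1989) therefore gives $\Pr(\Xi>\mathbb E\,\Xi+\epsilon)\le e^{-2r\epsilon^2}$.

Take $r=\lceil C\log m\rceil$ with $C$ large. Then $\Xi\le c_1$ with probability at least $1-1/(2m)$. On this event, (17) gives, for every $\mu\in\mathcal M$,
$$c_1\|\mu\|_{(-1)}^2\le c_1\|\mu\|_*^2\le CN^{-2}\|\mu\|^2+\frac1r\sum_i\mathcal E_i(\mu_{\rho_i,z_i}). \tag{18}$$

The cutoff $\chi$ equals $1$ on the support of $\mu_{\rho_i,z_i}$, and $\|g\|_V\le1$ implies $|\mathbf a(g)|^2\le N^{k-2}$. Hence
$$\mathcal E_i(\mu_{\rho_i,z_i})\le N^{k-2}\sum_\tau\langle\mu_{\rho_i,z_i},e_\tau\rangle^2, \tag{19}$$
where $\tau$ runs over the active tuples of the $i$-th model catalog.

*Step 3: finding the copies in the given catalog.* Put $R=2\Lambda^2/\eta$. The similarity $\Theta_i(x)=\rho_i(x-z_i)/\eta$ maps $B$ onto a ball $B_i\subset RB$ of radius at least $1$.

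Draw the $(\rho_i,z_i)$ independently of the catalog, and take $r$ disjoint batches of $\lfloor m/r\rfloor$ items. In batch $i$, keep an item $x\in B_i$ with probability $\varphi_0/\varphi(x)$, and discard all other items. By (1), each item is kept with probability at least $\varphi_0|B|$, and the kept items are independent and uniform in $B_i$.

Take $t=\lfloor cm/r\rfloor$ with $c$ small. By the Chernoff bound, every batch keeps at least $2kt$ items, except with probability at most $1/(2m)$. Apply $\Theta_i^{-1}$ to the first $2kt$ kept items, adding fresh uniform points in the exceptional case. This produces independent model catalogs, independent of the $(\rho_i,z_i)$, as Step 2 requires. Moreover $N\asymp1/h$.

Let $\tilde\mu\in L^2(B)$ have integral zero, and put $\mu=\tilde\mu(\cdot/\eta)\in\mathcal M$. Similarities preserve bisectors. So outside the exceptional case, each tuple in (19) corresponds to a questionnaire $\tau'$ on the given catalog, and
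$$\langle\mu_{\rho_i,z_i},e_\tau\rangle=\eta^d\rho_i^{-d/2}\,q_{\tau'}(\tilde\mu).$$
Different tuples give different questionnaires. Rescaling by the constant $\eta$ changes the norms only by constant factors. Thus (18) and (19) give (2) for every $\tilde\mu$.

The total failure probability is at most $1/m$. Since (2) is a property of the catalog alone, the auxiliary randomness can be discarded. ∎

### B.6 Proofs of Theorems 5.1 and 5.3

The lower bounds of Theorem 5.1 were derived from Proposition 1 in Section 4. For the upper bounds we may assume $k\le d$, since a questionnaire may repeat a pair.

Let $p,p'\in\mathcal P_s$ and $\mu=p-p'$. A $1$-Lipschitz function that vanishes at the origin, multiplied by a fixed cutoff equal to $1$ on $B$, has $\|\cdot\|_{(1)}$-norm at most $C$. Kantorovich duality therefore gives
$$W_1(p,p')\le C\|\mu\|_{(-1)}. \tag{20}$$
Hölder's inequality on the Fourier side gives
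$$\mathrm{TV}(p,p')\le C\|\mu\|\le C\|\mu\|_{(-1)}^{s/(s+1)}\|\mu\|_{(s)}^{1/(s+1)}\le C\|\mu\|_{(-1)}^{s/(s+1)}. \tag{21}$$
By (21) and Young's inequality, the term $Ch\|\mu\|$ in (2) is at most $\frac12\|\mu\|_{(-1)}+C'h^{s+1}$. Hence
$$\|\mu\|_{(-1)}\le Ch^{s+1}+Ch^{1-k/2}|\mathbf q(\mu)|. \tag{22}$$
When $\mathbf q(\mu)=0$, equations (20)–(22) prove Theorem 5.1.

For Theorem 5.3, the set $\mathcal P_s$ is weakly compact in $L^2$, so a minimizer $\hat p$ exists. By minimality,
$$|\mathbf q(\hat p-p^\star)|\le2|\hat{\mathbf q}-\mathbf q(p^\star)|.$$
Each $\hat q_\tau$ is unbiased with variance at most $1/(4n_p)$. So the right side has expectation at most $m^k/\sqrt{n_p}$, and (22) gives $\mathbb E\|\hat p-p^\star\|_{(-1)}\le C\Delta_n$. Now apply (20), and (21) with Jensen's inequality. ∎
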